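\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ax}{Property}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rm}{\mathcal{R}}

\begin{document}

\title{On the Equivalence Between Centric Consistency of $k$-Means Clustering and Nonnegative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
K{\l}opotek and K{\l}opotek reconciled $k$-means with Kleinberg's axioms by showing that, in Euclidean space, an optimal partition stays optimal when a cluster is shrunk towards its center. This paper determines in which geometries that reconciliation is possible.
We prove that $k$-means is centric-consistent on a complete geodesic space if and only if the space has nonnegative curvature in the sense of Alexandrov. No other power $p>1$ of the distance is centric-consistent on any space. We also find the largest possible violation, and show that the hyperbolic plane realizes it.
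Negative curvature can be accommodated by giving up scale-invariance. The loss $\log\cosh(a\,d)$, with a matching way of shrinking, is centric-consistent whenever the curvature is at least $-a^2$. A Riemannian manifold admits a smooth centric-consistent loss exactly when its curvature is bounded below.
Finally, if parts of a cluster may be shrunk too, we obtain an impossibility theorem for arbitrary clustering functions: on a manifold that is not flat, no function that keeps near-duplicates together is consistent.
\end{abstract}

\section{Introduction}

Cluster analysis has many methods and no agreed definition of a correct result. One response is to write down properties that a method ought to have. Kleinberg \cite{Kleinberg} proposed three of them for functions that map distances on a finite set to partitions of that set.

\begin{ax}[richness]
Every partition is the output for some distances.
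\end{ax}
\begin{ax}[scale-invariance]
Multiplying all distances by a positive constant does not change the output.
\end{ax}
\begin{ax}[consistency]
Decreasing distances inside the output clusters and increasing distances between them does not change the output.
\end{ax}

He proved that no function has all three. When the number $k$ of clusters is prescribed, richness is replaced by $k$-richness, which concerns only partitions into $k$ clusters \cite{Zadeh}. Even then the axioms exclude $k$-means, the function that minimizes
\begin{equation}\label{eq:kmeans}
\sum_{C\in\Gamma}\ \inf_{c}\sum_{x\in C}d(x,c)^2
\end{equation}
over partitions $\Gamma$ into $k$ clusters, because it is not consistent.

K{\l}opotek and K{\l}opotek \cite{KK} argued that the fault lies with the consistency axiom, which ignores the space in which the data live. They proposed a substitute that can be carried out inside that space.

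\begin{ax}[centric consistency]\label{ax:centric}
Moving all points of one output cluster towards its center, so that their distances to it are multiplied by a common factor $\lambda\in(0,1)$, does not change the output.
\end{ax}

They proved that the global optimum of $k$-means in $\mathbb{R}^m$ has this property. Thus $k$-richness, scale-invariance and centric consistency form an axiom system that $k$-means satisfies.

Both (\ref{eq:kmeans}) and Property \ref{ax:centric} make sense wherever points can be joined by shortest paths. Indeed $k$-means is applied to directions, shapes, covariance matrices, probability distributions and hyperbolic embeddings. The proof in \cite{KK}, however, rests on the Euclidean decomposition of variance. It does not tell us whether the axiom expresses something about clustering, about the squared loss, or about flat space. We show that it expresses a lower bound on curvature.

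The results are the following.
\begin{itemize}
\item Every lower curvature bound comes with a centric-consistent clustering function (Theorem \ref{thm:positive}). For the bound $0$ it is $k$-means. For the bound $-a^2$ it uses the loss $\log\cosh(a\,d)$.
\item Conversely, if $k$-means is centric-consistent for a single $k\ge2$ and a single way of shrinking, then the space has nonnegative curvature. No smoothness, compactness or finite dimension is assumed. Among the losses $d^p$ with $p\ge1$, the only other centric-consistent one is that of $k$-median (Theorem \ref{thm:main}). This is our main result.
\item After shrinking by $\lambda$, the former $k$-means optimum is within a factor $(1+\lambda)/(2\lambda)$ of the new one in every space. In the hyperbolic plane this factor cannot be improved (Theorem \ref{thm:factor}).
\item On a manifold, every smooth centric-consistent loss forces an explicit lower bound on the curvature. In hyperbolic space $\log\cosh d$ is, up to normalization, the largest such loss. Moreover, the loss dictates how clusters must be shrunk (Theorems \ref{thm:manifold}--\ref{thm:rule}).
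\item If two points of a cluster may be moved to their midpoint, then any nonzero curvature rules out \emph{all} clustering functions that keep near-duplicates together (Theorem \ref{thm:impossible}).
\end{itemize}
Throughout, $k$-means refers to the exact optimum, called $k$-means-ideal in \cite{KK}.

Section \ref{sec:prev} discusses earlier work and Section \ref{sec:defs} gives the definitions. Sections \ref{sec:positive}--\ref{sec:impossible} prove the results in the order listed. Section \ref{sec:concl} states what remains open.

\section{Previous work}\label{sec:prev}

Kleinberg's contradiction has been avoided by fixing $k$ \cite{Zadeh}, by axiomatizing quality measures \cite{BDA}, by letting the number of clusters react to the transformation \cite{CKM}, and by returning hierarchies \cite{Kuroda}. Ackerman, Ben-David and Loker \cite{ABL} use properties of this kind to classify algorithms. These works take distances as the input and do not ask how the answer depends on an ambient space.

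The closest work is that on centric consistency in $\mathbb{R}^m$ \cite{KK,KKcont}. K{\l}opotek \cite{Ksub} strengthened the Euclidean theorem: any \emph{subset} of a cluster may be shrunk towards its own centroid. Another route taken in \cite{KK,Kgaps} is to restore axioms by assuming wide gaps between clusters. Statistical consistency of $k$-means in metric spaces, studied for instance in \cite{Jaffe}, is a different notion.

We use comparison geometry \cite{AKP} and an inequality of Lang and Schroeder \cite{LS}. Lemma \ref{lem:center} below is a variance inequality. For the squared distance such inequalities are known, as is the use of \cite{LS} to remove the first-order term at a barycenter; see Ohta \cite{Ohta} and Yokota \cite{Yokota}.

There is also a connection with optimal transport. Inequality (\ref{eq:chord}) below is the inequality by which L\'eger, Todeschi and Vialard \cite{LTV} define nonnegative cross-curvature, restricted to paths that start at the base point. Our shrinking paths are $c$-segments in their terminology. Extending a result of Loeper, they show that nonnegative cross-curvature of $d^2$ implies nonnegative curvature. Our converse starts from information about optimal partitions only. The cost $\log\cosh d$ on hyperbolic space appears in the work of Lee and Li \cite{LeeLi} on regularity of transport maps. Ja\'cimovi\'c and Crnki\'c \cite{JC} cluster hyperbolic data using centers that minimize a sum of terms $\log\cosh(d/2)$, when the curvature is normalized to $-1$. These papers do not concern clustering axioms.

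\section{Centric consistency outside Euclidean space}\label{sec:defs}

Let $(M,d)$ be a complete metric space with more than one point, in which any two points are joined by a \emph{segment}, that is, an isometric copy of an interval. Manifolds are smooth, connected and complete. A \emph{data set} is a finite indexed family of points of $M$, with repetitions allowed. A \emph{$k$-partition} divides its indices into $k$ nonempty clusters.

A \emph{loss} is a convex function $\rho$ on $[0,\infty)$ with $\rho(0)=0$ and $\rho(t)>0$ for $t>0$. It is strictly increasing, unbounded and locally Lipschitz. For a data set $C$ and a point or finite set $P$, put
\[
L(C,P)=\sum_{x\in C}\rho(d(x,P)),\qquad V(C)=\inf_{c\in M}L(C,c),\qquad Q(\Gamma)=\sum_{C\in\Gamma}V(C),
\]
with $V(\emptyset)=0$. A point attaining $V(C)$ is a \emph{center} of $C$. A $k$-partition of $X$ is \emph{optimal} if it minimizes $Q$. The optimal value equals $\inf_{|P|\le k}L(X,P)$.

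Every loss gives a $k$-rich method, as one sees by placing the desired clusters at $k$ distinct points. The losses $t^p$ give scale-invariant methods. The case $p=1$ is $k$-median and $p=2$ is $k$-means.

So that our negative results do not depend on the linear form of Property \ref{ax:centric}, we admit any continuous radial way of shrinking.

\begin{definition}
A \emph{shrinking rule} is a continuous function $\sigma$ on $[0,\infty)$ with $0\le\sigma(t)<t$ for $t>0$. Let $c$ be a center of $T$. A \emph{$\sigma$-transform} $T'$ of $T$ replaces each $x\in T$ by a point $x'$ on a segment from $c$ to $x$ with $d(c,x')=\sigma(d(c,x))$.

The pair $(\rho,\sigma)$ is \emph{centric-consistent} on $M$ for $k$ clusters if every optimal $k$-partition $\Gamma$ of every data set $X$ remains optimal after every $\sigma$-transform of one of its clusters. We write $X'$ and $\Gamma'$ for the transformed data and partition.
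\end{definition}

Property \ref{ax:centric} corresponds to the \emph{linear rules} $\sigma(t)=\lambda t$.

We recall the meaning of a lower curvature bound. Let $y$ lie on a segment from $c$ to $x$, put $r=d(c,x)>0$ and $s=d(c,y)$, and let $z\in M$. The space has \emph{curvature $\ge0$} if always
\begin{equation}\label{eq:cbb0}
d(y,z)^2-s^2\ \ge\ \Big(1-\frac sr\Big)d(c,z)^2+\frac sr\big(d(x,z)^2-r^2\big).
\end{equation}
It has \emph{curvature $\ge-1$} if always
\begin{equation}\label{eq:cbb1}
\sinh r\,\cosh d(y,z)\ \ge\ \sinh(r-s)\cosh d(c,z)+\sinh s\,\cosh d(x,z).
\end{equation}
For $a>0$ it has \emph{curvature $\ge-a^2$} if $(M,a\,d)$ has curvature $\ge-1$. On a Riemannian manifold these conditions are equivalent to the same lower bounds on sectional curvature, by Toponogov's theorem.

In such a space the angle between two segments with a common origin is well defined. We use two known facts.
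\begin{itemize}
\item \emph{Hinge comparison} \cite[Chapter 8]{AKP}. If segments from $c$ to $x$ and to $z$ have lengths $r,b$ and angle $\theta$, then, for curvature $\ge0$ and $\ge-1$ respectively,
\begin{align*}
d(x,z)^2&\le r^2+b^2-2rb\cos\theta,\\
\cosh d(x,z)&\le\cosh r\cosh b-\sinh r\sinh b\cos\theta .
\end{align*}
\item \emph{The Lang--Schroeder inequality} \cite[Proposition 3.2]{LS}. For finitely many segments $\gamma_i$ with a common origin and weights $w_i\ge0$,
\[
\sum_{i,j}w_iw_j\cos\angle(\gamma_i,\gamma_j)\ge0 .
\]
\end{itemize}

We also need an observation valid in every $M$. If $\gamma:[0,D]\to M$ is a segment, then $q\mapsto\gamma(\min\{d(q,\gamma(0)),D\})$ is a $1$-Lipschitz retraction onto it. Hence, for data lying on a segment, costs can be computed as on the real line, and centers found on the segment are centers in $M$.

\section{Lower curvature bounds imply centric consistency}\label{sec:positive}

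Define the losses
\[
\rho_0(t)=t^2/2,\qquad \rho_a(t)=a^{-2}\log\cosh(at)\quad(a>0).
\]
They run from $k$-means to $k$-median, since $\rho_a\to\rho_0$ as $a\to0$ and $a\rho_a(t)\to t$ as $a\to\infty$. For $0<\lambda<1$ let $\sigma_{a,\lambda}$ be the rule that multiplies $\rho_a'$ by $\lambda$:
\[
\sigma_{0,\lambda}(t)=\lambda t,\qquad \tanh\big(a\,\sigma_{a,\lambda}(t)\big)=\lambda\tanh(at).
\]
In hyperbolic space of curvature $-a^2$, this rule is ordinary scaling by $\lambda$ in the Klein model with the cluster center at the origin.

\begin{theorem}\label{thm:positive}
If $M$ has curvature $\ge-a^2$, where $a\ge0$, then $(\rho_a,\sigma_{a,\lambda})$ is centric-consistent for all $k$ and all $\lambda\in(0,1)$. The loss $\rho(t)=t$ is centric-consistent on every $M$, for all $k$ and all rules.
\end{theorem}

By rescaling we may assume $a\in\{0,1\}$. Write $\rho=\rho_a$ and $\psi=\rho'$. We first bound the cost of serving a whole cluster from a point other than its center.

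\begin{lemma}\label{lem:center}
If $M$ has curvature $\ge-a^2$ and $c$ is a center of $T$, then
\[
L(T,z)-L(T,c)\le|T|\,\rho(d(c,z))\qquad\text{for all }z\in M.
\]
\end{lemma}

\begin{proof}
In the notation of hinge comparison,
\begin{equation}\label{eq:hinge}
\rho(d(x,z))\le\rho(r)+\rho(b)-\psi(r)\psi(b)\cos\theta .
\end{equation}
For $a=0$ this is immediate. For $a=1$, factor out $\cosh r\cosh b$ and use $\log(1-u)\le-u$.

Choose a segment $\gamma_i$ from $c$ to each point $x_i\ne c$ of $T$, and put $w_i=\psi(d(c,x_i))$. For a segment $\gamma$ starting at $c$, let $A(\gamma)=\sum_iw_i\cos\angle(\gamma_i,\gamma)$. Summing (\ref{eq:hinge}) gives
\begin{equation}\label{eq:sumhinge}
0\le L(T,\gamma(b))-L(T,c)\le|T|\rho(b)-\psi(b)A(\gamma).
\end{equation}
As $b\to0$ we have $\rho(b)/\psi(b)\to0$. So $A(\gamma)\le0$ for every $\gamma$, and in particular for each $\gamma_j$. Apply the Lang--Schroeder inequality to the $\gamma_i$ together with $\gamma$, giving the latter weight $\varepsilon>0$:
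\[
0\le\sum_jw_jA(\gamma_j)+2\varepsilon A(\gamma)+\varepsilon^2\le2\varepsilon A(\gamma)+\varepsilon^2 .
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $A(\gamma)=0$. Now use (\ref{eq:sumhinge}) for a segment ending at $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Let $T\in\Gamma$ be the transformed cluster and $c$ the center used. For a nonempty set $P$ of at most $k$ points, put
\[
E=L(T,P)-L(T,c),\qquad E'=L(T',P)-L(T',c).
\]
It suffices to show $E'\ge E$. Indeed, then
\[
L(X',P)\ge L(X,P)-L(T,c)+L(T',c)\ge Q(\Gamma)-V(T)+V(T')=Q(\Gamma')
\]
for all $P$, so $\Gamma'$ is optimal.

For the loss $t$, the triangle inequality gives $d(x',P)-d(x',c)\ge d(x,P)-d(x,c)$, and we are done.

For $\rho_a$ we claim that, for all $x\in T$ and $z\in M$,
\begin{equation}\label{eq:chord}
\rho(d(x',z))-\rho(d(x',c))\ge(1-\lambda)\rho(d(c,z))+\lambda\big[\rho(d(x,z))-\rho(d(x,c))\big].
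\end{equation}
This is trivial if $x=c$. Otherwise put $r=d(c,x)$ and $s=d(c,x')$. For $a=0$ the claim is (\ref{eq:cbb0}). For $a=1$, divide (\ref{eq:cbb1}) by $\sinh r\cosh s$. Since $\tanh s=\lambda\tanh r$, this gives
\[
\frac{\cosh d(x',z)}{\cosh s}\ge(1-\lambda)\cosh d(c,z)+\lambda\,\frac{\cosh d(x,z)}{\cosh r},
\]
and (\ref{eq:chord}) follows from concavity of the logarithm.

For each $x$, apply (\ref{eq:chord}) with a point $z\in P$ nearest to $x'$. On the right, bound distances to $z$ from below by distances to $P$. Summing over $T$, we get
\[
E'\ge(1-\lambda)\,|T|\,\rho(d(c,P))+\lambda E .
\]
Lemma \ref{lem:center}, applied with a point of $P$ nearest to $c$, gives $|T|\rho(d(c,P))\ge E$. Hence $E'\ge E$.
\end{proof}

\section{Centric consistency implies nonnegative curvature}\label{sec:converse}

\begin{theorem}\label{thm:main}
Fix $M$, an exponent $p\ge1$ and a number of clusters $k\ge2$. The following are equivalent.
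\begin{enumerate}
\item[(i)] The loss $t^p$ is centric-consistent with every linear rule.
\item[(ii)] The loss $t^p$ is centric-consistent with at least one shrinking rule.
\item[(iii)] Either $p=1$, or $p=2$ and $M$ has curvature $\ge0$.
\end{enumerate}
\end{theorem}

The axiom speaks only about which partition is best, so we must turn it into an inequality between distances. In the next three lemmas $\rho$ is any loss. For a data set $T$ and a point $z$, let
\[
\Delta(T)=L(T,z)-V(T).
\]
This is the price of taking away the center of $T$ and serving $T$ from $z$. We shall place near $z$ a very small and very heavy cluster which would gain a prescribed amount $\tau$ from a second center. The optimal partition then reveals whether $\Delta(T)$ exceeds $\tau$.

We say that $T$ \emph{resists} $z$ if
\[
L(S,z)+V(T\setminus S)>V(T)\qquad\text{for every nonempty }S\subseteq T .
\]
This holds, in particular, if $\rho(d(x,z))>V(T)$ for all $x\in T$.

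\begin{lemma}\label{lem:test}
Let $T$ resist $z$, let $0<\tau<\Delta(T)$ and let $k\ge2$. There is a data set $Y$ such that:
\begin{enumerate}
\item[(a)] $T\cup Y$ has a unique optimal $k$-partition $\Gamma$, the set $T$ is one of its clusters, and $Q(\Gamma)=V(T)+\tau$;
\item[(b)] for any $T'$, the data set $T'\cup Y$ has a $k$-partition of cost at most $L(T',z)$.
\end{enumerate}
Consequently, if $(\rho,\sigma)$ is centric-consistent for some $k\ge2$, then $\Delta(T')\ge\Delta(T)$ for every $\sigma$-transform $T'$ of $T$.
\end{lemma}

\begin{proof}
By continuity there are $\varepsilon,\delta>0$ such that the numbers $\ell(x)=\rho(\max\{d(x,z)-\varepsilon,0\})$ satisfy
\begin{align}
\sum_{x\in S}\ell(x)+V(T\setminus S)&>V(T)+\delta\qquad(\emptyset\ne S\subseteq T),\label{eq:t1}\\
\sum_{x\in T}\ell(x)&>V(T)+\tau+\delta.\label{eq:t2}
\end{align}
Let $B$ be the open ball of radius $\varepsilon$ about $z$. Choose distinct points $z_1=z,z_2,\dots,z_{k-1}$ of $B$. Choose $r>0$ so that they are at least $4r$ apart and $d(z_i,z)+2r\le\varepsilon$ for all $i$. Decrease $\delta$ so that $\delta<\rho(r)$.

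For a large integer $N$, define $\eta$ by $2N\rho(\eta)=\tau$, and choose $z_0$ with $d(z_0,z_1)=2\eta$. Note that $\eta\to0$ as $N\to\infty$. Let $Y$ consist of $N$ copies of each of $z_0,\dots,z_{k-1}$. Grouping $Y$ by location and adding $T'$ to the group at $z_1$ proves (b).

Let $\Gamma$ consist of $T$, one cluster containing the copies of $z_0$ and $z_1$, and one cluster for each remaining $z_i$. By convexity of $\rho$ the second cluster has cost $2N\rho(\eta)$. Thus $Q(\Gamma)=V(T)+\tau$.

Consider any $k$-partition of cost at most $Q(\Gamma)$. Serve its clusters from points $q_1,\dots,q_k$, with total loss less than $V(T)+\tau+\delta$. For large $N$, each $z_i$ with $i\ge1$ has a serving point within distance $r$, since otherwise its copies pay at least $N\rho(r)$. These points are distinct, so we may number them $q_1,\dots,q_{k-1}$. They lie in $B$. By (\ref{eq:t2}), $q_k\notin B$.

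Call $q_i$ the proper point for the copies of $z_i$ when $i\ge1$, and $q_1$ the proper point for the copies of $z_0$. Each point of $Y$ is within $r+2\eta$ of its proper point and at least $2r-2\eta$ from the other serving points. For large $N$ we have $\rho(2r-2\eta)-\rho(r+2\eta)>\delta$, because $\rho(2r)\ge2\rho(r)$. Hence $Y$ pays at least $\tau$, and more than $\tau+\delta$ unless all its points are served properly. By (\ref{eq:t1}), $T$ pays at least $V(T)$, and more than $V(T)+\delta$ unless it is served entirely from $q_k$. So the partition is $\Gamma$, which proves (a).

Finally, suppose $\Delta(T')<\Delta(T)$, and choose $\tau$ strictly between the two. It is positive because $\Delta(T')\ge0$. Then $Q(\Gamma')=V(T')+\tau>L(T',z)$, so by (b) the partition $\Gamma'$ is not optimal.
\end{proof}

We apply the lemma to two kinds of cluster. The first is a pair of points.

\begin{lemma}\label{lem:pair}
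Let $(\rho,\sigma)$ be centric-consistent for some $k\ge2$. If $c$ is the midpoint of a segment of length $2h$ from $x$ to $y$, and $d(c,z)>3h$, then
\begin{equation}\label{eq:star}
\rho(d(x,z))+\rho(d(y,z))\le2\rho(d(c,z))+2\rho(h).
\end{equation}
\end{lemma}

\begin{proof}
The set $T=\{x,y\}$ has center $c$ and $V(T)=2\rho(h)\le\rho(2h)$. Both its points are farther than $2h$ from $z$, so $T$ resists $z$. Its $\sigma$-transform along the same segment is a pair with midpoint $c$ and half-length $\sigma(h)$, to which the same reasoning applies. Iterate. The half-lengths decrease to a fixed point of $\sigma$, hence to $0$. By Lemma \ref{lem:test}, $\Delta$ does not decrease along the way. In the limit, $\Delta(T)\le2\rho(d(c,z))$, which is (\ref{eq:star}).
\end{proof}

The second kind is a heavy point with a single outlier.

\begin{lemma}\label{lem:core}
Let $(\rho,\sigma)$ be centric-consistent for some $k\ge2$, and suppose that $\rho(h)/h^2\to\infty$ as $h\to0$. Then $\rho$ is linear on $[0,D]$ for every distance $D$ occurring in $M$.
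\end{lemma}

\begin{proof}
Identify a segment with $[0,D]$, put $z=D$, and fix $0<u<D/2$. Let $T_N$ consist of one point at $0$ and $N$ points at $u$. It resists $z$, since $V(T_N)\le\rho(u)<\rho(D-u)$.

Take a center $u-e_N\in[0,u]$ of $T_N$. Comparing it with the point $u$ gives
\[
N\rho(e_N)\le\rho(u)-\rho(u-e_N)\le Ce_N,
\]
where $C$ is a Lipschitz constant of $\rho$ on $[0,D]$. Hence $e_N\to0$. Moreover $Ne_N\to0$, since $Ne_N\le Ce_N^2/\rho(e_N)$ whenever $e_N>0$.

Let $s=\sigma(u)$ and transform along the segment. Each of the $N$ points moves by at most $e_N$, so their total loss with respect to $z$ changes by at most $CNe_N\to0$. The new position of the outlier tends to $u-s$. Also $V(T_N)\to\rho(u)$ and $V(T_N')\to\rho(s)$, because in both sets the center approaches the heavy point. Lemma \ref{lem:test} therefore gives, in the limit,
\[
\rho(D)-\rho(D-(u-s))\le\rho(u)-\rho(s).
\]
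This compares the increments of a convex function over two disjoint intervals of equal positive length, and says that the later one is no larger. So $\rho$ is affine on $[s,D]$. Let $u\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:positive} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial. Assume (ii). Lemma \ref{lem:core} excludes $1<p<2$. Taking $x,y,z$ on one segment in (\ref{eq:star}) gives
\[
(D+h)^p+(D-h)^p-2D^p\le2h^p
\]
for some $D>0$ and all small $h$. The left side is $p(p-1)D^{p-2}h^2+o(h^2)$, which excludes $p>2$.

Let $p=2$. For a segment $\gamma:[0,r]\to M$ and a point $z$, put $g(s)=d(\gamma(s),z)^2-s^2$. If $z$ lies on $\gamma$, then $g$ is affine. Otherwise (\ref{eq:star}) says that $g(s-h)+g(s+h)\le2g(s)$ whenever $3h$ is less than the distance from $z$ to $\gamma$. A continuous function with this property is concave. In both cases $g(s)\ge(1-s/r)g(0)+(s/r)g(r)$, which is (\ref{eq:cbb0}).
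\end{proof}

Thus $k$-means is centric-consistent on spheres, on Grassmannians, and on the quadratic Wasserstein space over $\mathbb{R}^m$, which has curvature $\ge0$ \cite[Theorem 7.3.2]{AGS}. It is not centric-consistent on hyperbolic spaces, on branching trees, or on positive definite matrices of order at least two with the affine-invariant metric. Among Banach spaces it is centric-consistent only on Hilbert spaces, since (\ref{eq:cbb0}) implies the parallelogram law.

Gaps measured in cluster radii do not help. For $p=k=2$ the proof works with $h$ and $\eta$ arbitrarily small compared with $d(c,z)$. So if the curvature is not $\ge0$, violations occur among the perfectly ball-separated clusterings of \cite{KK}, with any constant in place of their factor $4$. Nor are repeated points essential in this case. The optimum in Lemma \ref{lem:test} is unique and the violation is strict, so both survive a small perturbation of $Y$.

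\section{How large the violation can be}\label{sec:factor}

One might hope that a shrunk optimal partition always stays nearly optimal. In the hyperbolic plane it can become arbitrarily bad as $\lambda\to0$.

\begin{theorem}\label{thm:factor}
Let $\rho(t)=t^2$, $\sigma(t)=\lambda t$ with $0<\lambda<1$, and $k\ge2$. On every $M$, if $\Gamma$ is optimal for $X$, then $Q(\Gamma')$ is at most $\frac{1+\lambda}{2\lambda}$ times the optimal cost of $X'$. In the hyperbolic plane no smaller factor is valid.
\end{theorem}

\begin{proof}
Let $T$ be shrunk towards $c$, and let $|P|\le k$. For $x\in T$ put $r=d(x,c)$ and $u=d(x',P)$. Then $d(x,P)\le u+(1-\lambda)r$, so
\[
d(x,P)^2-(1-\lambda^2)r^2\le\frac{1+\lambda}{2\lambda}\,u^2-\frac{1-\lambda}{2\lambda}(u-2\lambda r)^2\le\frac{1+\lambda}{2\lambda}\,u^2 .
\]
Sum over $T$ and add the points that did not move. This gives
\[
Q(\Gamma')\le Q(\Gamma)-(1-\lambda^2)V(T)\le L(X,P)-(1-\lambda^2)V(T)\le\frac{1+\lambda}{2\lambda}\,L(X',P).
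\]

For the lower bound fix $N\ge3$ with $(N-1)(1+\lambda)^2>N$. Take $N$ equally spaced rays from a point $c$ of the hyperbolic plane, and one further ray from $c$. Let $T$ consist of the points at distance $R$ on the first $N$ rays, and let $z$ lie at distance $\lambda R$ on the last. We let $R\to\infty$.

Centers in the hyperbolic plane are unique, so by symmetry $c$ is the center of both $T$ and $T'$. Thus $V(T)=NR^2$ and $V(T')=N\lambda^2R^2$. By the law of cosines, points at distances $r,r'$ from $c$ on distinct rays are $r+r'-O(1)$ apart.

If $U\subseteq T$ has at least two points, then $V(U)\ge|U|R^2-O(R)$. To see this, order $U$ cyclically and sum $d(x,q)^2+d(y,q)^2\ge d(x,y)^2/2$ over consecutive pairs. Hence, for nonempty $S\subseteq T$,
\[
L(S,z)+V(T\setminus S)\ge
\begin{cases}
\big(N+|S|(2\lambda+\lambda^2)\big)R^2-O(R),&|T\setminus S|\ne1,\\
(N-1)(1+\lambda)^2R^2-O(R),&|T\setminus S|=1.
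\end{cases}
\]
So $T$ resists $z$ for large $R$, and $\Delta(T)=N(2\lambda+\lambda^2)R^2-O(R)$. Apply Lemma \ref{lem:test} with $\tau=\Delta(T)-1$. Then $Q(\Gamma')=2N\lambda(1+\lambda)R^2-O(R)$, while the optimal cost of $X'$ is at most $L(T',z)\le4N\lambda^2R^2$. The quotient of these bounds tends to $(1+\lambda)/(2\lambda)$.
\end{proof}

\section{Correcting $k$-means for negative curvature}\label{sec:repair}

By Theorem \ref{thm:main}, any negative curvature leaves $k$-median as the only centric-consistent power loss. Theorem \ref{thm:positive} offers an alternative that behaves like $k$-means at short range, at the price of a length scale $1/a$ and a nonlinear rule. We now show that this price has to be paid.

Call a loss \emph{smooth} if $\rho(t)=\alpha t^2/2+\beta t^4/24+o(t^4)$ as $t\to0$, with $\alpha>0$. This holds whenever $\rho$ is the restriction of an even $C^4$ function with $\rho''(0)>0$. For $\rho_a$ we have $\alpha=1$ and $\beta=-2a^2$.

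\begin{theorem}\label{thm:manifold}
Let $M$ be a Riemannian manifold and $k\ge2$. If a smooth loss is centric-consistent with some rule, then all sectional curvatures of $M$ are at least $\beta/(2\alpha)$. Consequently:
\begin{enumerate}
\item[(a)] $\rho_a$ is centric-consistent with some rule if and only if $M$ has curvature $\ge-a^2$;
\item[(b)] some smooth loss is centric-consistent with some rule if and only if the sectional curvature of $M$ is bounded below.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e_1,e_2$ be orthonormal vectors at $c$, spanning a plane of sectional curvature $K$. For small $h$ put $D=4h$, $x=\exp_c(he_1)$, $y=\exp_c(-he_1)$ and $z=\exp_c(De_2)$. By the standard expansion of distance in normal coordinates, both $d(x,z)^2$ and $d(y,z)^2$ equal
\[
h^2+D^2-\tfrac13Kh^2D^2+O(h^5).
\]
So (\ref{eq:star}) becomes $(\beta/6-\alpha K/3)h^2D^2\le o(h^4)$, which gives $K\ge\beta/(2\alpha)$. Together with Theorem \ref{thm:positive}, this yields (a) and (b).
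\end{proof}

In hyperbolic space the axiom constrains the loss at all distances, without any smoothness assumption.

\begin{theorem}\label{thm:hyperbolic}
Let $M$ be a hyperbolic space of curvature $-1$ and dimension at least two, and let $(\rho,\sigma)$ be centric-consistent for some $k\ge2$. Then either $\rho$ is linear, or $\alpha=\liminf_{h\to0}2\rho(h)/h^2$ is finite and
\[
\rho(t)\le\alpha\log\cosh t\qquad\text{for all }t.
\]
In particular, every centric-consistent loss grows at most linearly.
\end{theorem}

\begin{proof}
If $\alpha=\infty$, use Lemma \ref{lem:core}. Otherwise take $x,y,z$ as in the previous proof, but with $D>0$ fixed and $h\to0$. Then $\cosh d(x,z)=\cosh h\cosh D$, so
\[
d(x,z)=d(y,z)=D+\tfrac12h^2\coth D+o(h^2).
\]
By (\ref{eq:star}) and convexity, the right derivative of $\rho$ satisfies $\rho_+'(D)\,(d(x,z)-D)\le\rho(h)$. Hence $\rho_+'(D)\le\alpha\tanh D$. Integrate over $D$.
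\end{proof}

It remains to justify the change of rule.

\begin{theorem}\label{thm:rule}
Let $M$ be unbounded and let $\rho$ be strictly convex and continuously differentiable. If $(\rho,\sigma)$ is centric-consistent for $k=2$, then $\rho'(\sigma(t))/\rho'(t)$ is constant for $t>0$. In particular, such a loss is centric-consistent with all linear rules if and only if it is a multiple of $t^2$ and $M$ has curvature $\ge0$.
\end{theorem}

\begin{proof}
Put $\psi=\rho'$. Lemma \ref{lem:core} gives $\psi(0)=0$. Since $M$ contains arbitrarily long segments, we may work on an interval of the real line, where centers are unique.

Take $u,v>0$ and positive integers $m,n$ with $m\psi(u)=n\psi(v)$. Let $T$ consist of $m$ points at $-u$ and $n$ points at $v$, so that its center is $0$. We claim that the center $c'$ of $T'$ is also $0$. Suppose not. By reflection we may assume $0<c'\le v$.

Put $w=\max\{u,v\}$, choose $R>w$ with $\rho(R-w)>V(T)$, and let $b=2R-c'/2$. If two points serve $T\cup\{b\}$ with total loss at most $V(T)$, then the one serving $b$ lies beyond $R$ and cannot serve any point of $T$. So $\{0,b\}$ is the unique optimal pair for $T\cup\{b\}$. Since $V(T')\le V(T)$, the same argument shows that $\{c',b\}$ is the unique optimal pair for $T'\cup\{b\}$.

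Now take $N$ copies of $T\cup\{b\}$ and one extra point at $R$. By compactness, as $N\to\infty$ the optimal pairs of centers converge to $\{0,b\}$. With $T'$ in place of $T$ they converge to $\{c',b\}$. The extra point is at distances $R>R-c'/2>R-c'$ from $0$, $b$ and $c'$ respectively. So for large $N$ the copies of $T$ form a cluster of the optimal partition, but after the transform the extra point must join them. This contradiction proves the claim.

Thus $m\psi(\sigma(u))=n\psi(\sigma(v))$. So $\psi(\sigma(u))/\psi(u)=\psi(\sigma(v))/\psi(v)$ whenever $\psi(u)/\psi(v)$ is rational, and by continuity for all $u,v>0$.

If all linear rules are consistent, we get $\psi(\lambda t)\psi(1)=\psi(\lambda)\psi(t)$ for $0<\lambda<1$ and $t>0$. A positive continuous solution is a multiple of a power. So $\rho$ is a multiple of $t^p$ with $p>1$, and Theorem \ref{thm:main} finishes the proof.
\end{proof}

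\section{Shrinking parts of a cluster: an impossibility theorem}\label{sec:impossible}

In $\mathbb{R}^m$ the $k$-means optimum also survives shrinking a subset of a cluster towards its own center \cite{Ksub}. We show that in a curved space this requirement cannot be met by changing the loss, or even by abandoning objective functions. We use only the extreme case in which a subset of two points is collapsed.

In this section a \emph{clustering function} is an arbitrary map $f$ from $M^n$ to the $k$-partitions of $\{1,\dots,n\}$.

\begin{ax}[midpoint consistency]\label{ax:mid}
If $i,j$ are in the same cluster of $f(X)$, then replacing both $x_i$ and $x_j$ by the midpoint of a segment between them does not change the output.
\end{ax}

Constant functions have this property. To exclude them we ask that near-duplicates be kept together.

\begin{ax}[cohesion]\label{ax:cohesion}
If $X$ occupies at least $k$ distinct locations and $x_i=x_j$, then $f$ puts $i$ and $j$ in the same cluster throughout some neighborhood of $X$ in $M^n$.
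\end{ax}

\begin{theorem}\label{thm:impossible}
Let $k\ge2$ and $n\ge k+4$. If a Riemannian manifold has a nonzero sectional curvature at some point, then no clustering function on it satisfies Properties \ref{ax:mid} and \ref{ax:cohesion}. A simply connected manifold admits such a function if and only if it is a Euclidean space.
\end{theorem}

The reason is that, in a curved space, four points can be collapsed by midpoint moves to two different places. Let $\Rm$ be the curvature tensor, signed so that $\langle\Rm(s,w)w,s\rangle$ is the sectional curvature for orthonormal $s,w$.

\begin{lemma}\label{lem:holonomy}
Let $s,w$ be tangent vectors at $p$. For small $\varepsilon$ there are four points within $O(\varepsilon)$ of $p$ that midpoint moves can turn into four copies of $p$, and also into four copies of a point
\[
\Phi_\varepsilon(p)=\exp_p\big(-\tfrac14\varepsilon^3\Rm(s,w)w+O(\varepsilon^4)\big).
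\]
The estimates are uniform when $(p,s,w)$ ranges over a compact set.
\end{lemma}

\begin{proof}
In normal coordinates at $p$, geodesics satisfy
\[
\gamma''=-\tfrac23\Rm(\gamma,\gamma')\gamma'+O(|\gamma|^2|\gamma'|^2).
\]
If $\gamma(0)=q$ and $\gamma'(0)=v$ are $O(\varepsilon)$, it follows that
\begin{equation}\label{eq:geod}
\gamma(\pm1)=q\pm v-\tfrac13\Rm(q,v)v+O(\varepsilon^4).
\end{equation}
Hence the midpoint of two points $x,y=O(\varepsilon)$ is
\begin{equation}\label{eq:midpoint}
\frac{x+y}2+\frac13\Rm\Big(\frac{x+y}2,\frac{x-y}2\Big)\frac{x-y}2+O(\varepsilon^4).
\end{equation}
Let $x_1,x_2$ be the points (\ref{eq:geod}) for $q=\varepsilon s$ and $v=\varepsilon w$, and let $x_3=x_4=-\varepsilon s$.

Moving the pair $\{1,2\}$ puts both its points at $\varepsilon s$. Moving $\{1,3\}$ and $\{2,4\}$ then puts all four exactly at $p$.

Alternatively, begin with $\{1,3\}$ and $\{2,4\}$. Put $J=\Rm(s,w)w$. By (\ref{eq:geod}) and (\ref{eq:midpoint}), the two midpoints are, up to $O(\varepsilon^4)$,
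\[
\pm\frac{\varepsilon w}2-\frac{\varepsilon^3}6J+\frac{\varepsilon^3}3\Rm\Big(\pm\frac w2,\,s\pm\frac w2\Big)\Big(s\pm\frac w2\Big)
=\pm\Big(\frac{\varepsilon w}2+\frac{\varepsilon^3}6\Rm(w,s)s\Big)-\frac{\varepsilon^3}4J .
\]
Moving $\{1,2\}$ and $\{3,4\}$ now puts all four points at the midpoint of these two. By (\ref{eq:midpoint}) it is $-\frac14\varepsilon^3J+O(\varepsilon^4)$. The construction is smooth in $(p,s,w,\varepsilon)$, which gives uniformity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:impossible}]
Near a point with nonzero curvature, choose smooth vector fields $s,w$ for which $F=-\frac14\Rm(s,w)w$ does not vanish. Let $\xi:[0,t_0]\to M$ be a short integral curve of $F$ with distinct ends $A=\xi(0)$ and $B=\xi(t_0)$. Fix $x_5,\dots,x_n$ so that they occupy exactly $k$ locations, with $x_5=A$ and $x_6=B$. Let $X(p)$ be the data set completed by $x_1=\dots=x_4=p$.

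Suppose $f$ has both properties. By cohesion and compactness there is $\delta>0$ such that $f$ keeps the indices $1,\dots,4$ together whenever $x_1,\dots,x_4$ are within $\delta$ of a common point of $\xi$. For small $\varepsilon$ this applies to the four points of Lemma \ref{lem:holonomy}, for every $p$ within $\delta/2$ of $\xi$. Midpoint consistency, applied to both ways of collapsing them, gives
\begin{equation}\label{eq:invariant}
f(X(p))=f(X(\Phi_\varepsilon(p))).
\end{equation}

Put $p_0=A$ and $p_{j+1}=\Phi_\varepsilon(p_j)$. This is Euler's method for the field $F$, with step $\varepsilon^3$ and error $O(\varepsilon^4)$ per step. By the discrete Gronwall inequality, $d(p_j,\xi(j\varepsilon^3))=O(\varepsilon)$ uniformly for $j\le t_0/\varepsilon^3$. So (\ref{eq:invariant}) applies at every step, and the last iterate tends to $B$ as $\varepsilon\to0$. Thus $f(X(A))=f(X(p))$ for points $p$ arbitrarily close to $B$.

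By cohesion at $X(B)$, the indices $1$ and $6$ are therefore together in $f(X(A))$. But $X(A)$ occupies exactly $k$ locations, so cohesion forces $f(X(A))$ to be the partition by location, which separates $1$ from $6$. This is a contradiction.

A flat simply connected manifold is a Euclidean space, so it remains to give a function on $\mathbb{R}^m$. Fix an order on the $k$-partitions and let $f(X)$ be the first one that is optimal for $\rho(t)=t^2$. If $X$ has fewer than $k$ locations, then optimal clusters have cost $0$ and midpoint moves do nothing. So let $X$ have at least $k$ locations.

An optimal partition then has distinct centroids. Otherwise we could merge two clusters at no cost and split one with a strict gain. Moreover, each point is strictly closer to its own centroid than to any other. Otherwise reassigning it and recomputing the centroids would lower the cost. In particular, optimal partitions keep equal points together. Near $X$, only partitions optimal for $X$ can be optimal, and this gives cohesion.

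Now move $x_i,x_j$, from one cluster of $f(X)$, to their midpoint. The clusters stay in their disjoint convex Voronoi cells, so the new data set has at least $k$ locations, and its optimal partitions keep $i,j$ together. The move lowers the cost of every partition that keeps $i,j$ together by the same amount $\|x_i-x_j\|^2/2$. Hence the new optimal partitions are exactly the old ones that keep $i,j$ together, and $f(X)$ is still the first of them.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

Whether $k$-means can be reconciled with Kleinberg's axioms through centric consistency is decided by the geometry of the data space. The reconciliation works exactly in nonnegative curvature. Under a negative lower bound one can keep scale-invariance and use $k$-median, or keep a loss that is quadratic near zero and use $\log\cosh$. The stronger axiom that collapses parts of clusters requires a flat manifold, whatever cohesive method is used.

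This also settles where the transformation can be used, as proposed in \cite{Ksub}, to derive new test data with a known optimum. For $k$-means, shrinking whole clusters is safe for directional and Wasserstein data, and unsafe for hyperbolic embeddings.

Three questions remain open.
\begin{itemize}
\item For $a>0$ we proved the converse of Theorem \ref{thm:positive} only on manifolds. Does centric consistency of $\rho_a$ characterize curvature $\ge-a^2$ among all complete geodesic spaces?
\item Our losses are convex. Which nonconvex losses, such as the bounded ones used against outliers, admit a consistent shrinking rule?
\item Theorem \ref{thm:impossible} does not cover flat manifolds that are not simply connected. Can topology alone rule out midpoint consistency, for instance on a flat torus?
\end{itemize}

\end{document}
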